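# An entropy law for the capacity of deep threshold networks with constrained weight-distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

How strongly does the distribution of its synaptic weights limit what a circuit can learn? For a single perceptron, Zhong, Sorscher, Lee and Sompolinsky predicted a loss of capacity governed by the Wasserstein distance between the weight distribution and a Gaussian. We prove that in deep threshold networks the governing quantity is entropy.

We consider $L$ fully connected layers of $N$ neurons with free thresholds, where every neuron's weights are a rearrangement of the $N$ quantiles of a distribution $q$. We assume that $q$ has unit second moment, takes both signs, and consists of finitely many atoms and an almost everywhere continuous density of mass $p$. Let $H_N$ be the Shannon entropy of $q$ if $p=0$, and $p\log_2N$ otherwise. For depth at most polynomial in $N$, the zero-margin capacity per synapse lies asymptotically between $(1-L_0/L)H_N$ and $H_N$, where $L_0$ is an absolute constant. The lower bound holds for every labeling of well-separated patterns and is attained in randomized polynomial time.

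A recurrent classifier running for a sufficiently large constant number of steps has capacity $(1+o(1))H_N$ per synapse. The law also holds for excitatory and inhibitory lognormal populations. For $L\to\infty$ with $L=N^{o(1)}$, it gives the sharp constant in the classical $W\log W$ bound for unconstrained networks of this shape with $W$ weights. Finally, for Gaussian inputs and large depth, the same entropy locates the onset of generalization from a worst-case teacher.

## 1 Introduction

Synaptic weights in the brain are far from Gaussian. Many potential connections are absent, and the strengths of the others are roughly lognormal [1]. Artificial hardware often allows only a few weight values. In both settings one would like to know what the weight distribution costs in computational power.

The theory of this question has centered on the perceptron, which stores two random associations per unconstrained weight [2, 3]. Zhong et al. [4] prescribed the entire weight distribution $q$. Their replica-symmetric calculation gives, at margin $\kappa$,

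$$
\alpha_c(\kappa)=\alpha_0(\kappa)\Big(1-\tfrac12W_2\big(q,\mathcal N(0,1)\big)^2\Big)^2, \tag{1}
$$

where $\alpha_0$ is the unconstrained capacity and $W_2$ is the Wasserstein distance. They noted that Eqn. 1 fails for binary weights. There the capacity is approximately $0.833$, as predicted in [5] and established in [6, 7, 8]. They closed by naming recurrent and deep architectures as the next step.

For deep networks much less is known, even without constraints. A threshold network with $W$ weights shatters $O(W\log W)$ points [9]. This order is attained on specially chosen inputs [10, 11], with a constant factor between the bounds. Baldi and Vershynin [12] found the logarithm of the number of computable functions up to a constant factor. For general separated inputs, the constructions of [13, 14] store $W$ patterns up to logarithmic losses. All of these constructions choose the weight values freely.

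Two earlier results suggest that a counting bound can be exact. Barkai and Kanter [15] predicted this by the replica method for parity machines with discrete weights. Lupanov [16] obtained sharp asymptotics for threshold circuits computing complete truth tables, with unrestricted wiring and weights.

In this paper we determine the leading-order capacity, constant included, of fully connected threshold networks of large width and depth. We do so while prescribing the exact weight histogram of every neuron, for the class of distributions defined in Section 2.1. The capacity equals the logarithm of the number of ways to arrange the weights. We are not aware of an earlier sharp constant for this architecture, with or without the constraint.

Section 2 states the capacity theorems, and Section 3 describes the learning algorithm behind them. Section 4 treats excitatory and inhibitory populations. Section 5 concerns generalization. Complete proofs are in the Appendix.

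## 2 Capacity

### 2.1 Deep networks under weight distribution constraints

We call a probability distribution $q$ *admissible* if:

- its second moment is $1$, and it gives positive mass to both $(0,\infty)$ and $(-\infty,0)$;
- it is the sum of finitely many atoms and a density $f$ that is continuous almost everywhere. Either part may be absent.

Write $p=\int f$, and let $Q$ be the CDF of $q$. Let $\Omega_N$ be the set of all rearrangements of the list

$$
a_i=Q^{-1}\Big(\frac{i-1/2}{N}\Big),\qquad i=1,\dots,N. \tag{2}
$$

Up to the shift by $1/2$, these are the vectors produced by the transport step of the DisCo-SGD algorithm of [4].

A *$q$-network* has input $z^0=\xi\in\mathbb R^N$ and $L$ hidden layers

$$
z_i^\ell=\mathbf 1\big[w_i^\ell\cdot z^{\ell-1}\ge\theta_i^\ell\big],\qquad i=1,\dots,N,
$$

followed by one output neuron of the same form. Every weight vector belongs to $\Omega_N$. The thresholds are free. We allow $\theta=+\infty$, which on finitely many inputs is the same as a large threshold. Using activities $\pm1$ in place of $0,1$ only changes the thresholds. The number of synapses is $W=LN^2+N$.

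The task is to produce labels $\zeta^\mu\in\{0,1\}$ on patterns $\xi^1,\dots,\xi^P$, with no margin required. We call the patterns *separated* if, for all $\mu\ne\nu$,

$$
\|\xi^\mu\|\le\sqrt N\log N,\qquad \Big|\sum_i\xi_i^\mu\Big|\le\sqrt N\log N,\qquad \|\xi^\mu-\xi^\nu\|\ge\frac{\sqrt N}{\log N}. \tag{3}
$$

Polynomially many independent standard Gaussian or uniform $\pm1$ patterns are separated with probability tending to one.

### 2.2 The entropy law

Define

$$
H_N=\begin{cases}H(q)=-\sum_b q(\{b\})\log_2q(\{b\}),&p=0,\\[2pt] p\log_2N,&p>0.\end{cases} \tag{4}
$$

**Theorem 1.** *There is an absolute constant $L_0$ with the following property. Fix an admissible $q$ and $\varepsilon,\gamma>0$. Let $N$ be sufficiently large and $L_0<L\le N^\gamma$.*

*(a) If $P\le(1-\varepsilon)(L-L_0)N^2H_N$, then every labeling of every separated set of $P$ patterns is realized by a $q$-network.*

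*(b) If $P\ge(1+\varepsilon)LN^2H_N$, then for any $P$ patterns, $q$-networks realize at most a fraction $2^{-\varepsilon LN^2H_N/2}$ of the labelings.*

Thus, if $L\to\infty$ however slowly, random associations have a sharp storage threshold at $H_N$ patterns per synapse. Taking $p=1$ also settles the unconstrained problem, and the problem in which the histogram is prescribed only approximately.

**Corollary 2.** *Let $L_0<L=N^{o(1)}$. Both parts of Theorem 1 hold with $H_N=\log_2N$ for networks with arbitrary real weights. In particular, if also $L\to\infty$, the capacity and the VC dimension of these networks are*

$$
\big(\tfrac12+o(1)\big)\,W\log_2W .
$$

*The same holds if each neuron's histogram must lie within a fixed positive $W_2$ distance of any given distribution of unit second moment.*

The loss of $L_0$ layers disappears when synapses can be reused over time. A *recurrent $q$-classifier* has $N$ threshold neurons, and every row of its coupling matrix, diagonal included, lies in $\Omega_N$. At most $N/\log N$ neurons are initialized to $\mathbf 1[v_i\cdot\xi\ge\theta_i']$, with $v_i\in\Omega_N$. The others start in a fixed state. The output is the state of neuron 1 after $T$ synchronous updates.

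**Theorem 3.** *There is an absolute constant $T_0$ such that the following holds for every admissible $q$, fixed $T\ge T_0$ and $\varepsilon>0$, and all large $N$. Recurrent $q$-classifiers realize every labeling of every separated set of $P\le(1-\varepsilon)N^2H_N$ patterns. For any $P\ge(1+\varepsilon)N^2H_N$ patterns, they realize a vanishing fraction of the labelings.*

### 2.3 Information-theoretic interpretation of capacity

Specifying an element of $\Omega_N$ takes about $NH_N$ bits. Theorem 1 says that a deep network can turn almost every one of these bits into a label. The distances between weight values, which determine Eqn. 1, play no role at leading order.

| Weight distribution | Perceptron, Eqn. 1 at $\kappa=0$ | Deep or recurrent network |
|---|---|---|
| $\mathcal N(\sqrt{1-\sigma^2},\sigma^2)$, $0<\sigma\le1$ | $2\sigma^2$ | $\log_2N$ |
| Uniform on $\pm1$ | $4/\pi$ (true value $0.833$) | $1$ |
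| $k$ equally likely values of both signs | at most $2$ | $\log_2k$ |
| Atom at $0$ and a density of mass $p$ | at most $2$ | $p\log_2N$ |

*Table 1: Leading-order capacity per synapse for some admissible distributions.*

## 3 Threshold codes and the learning algorithm

**Theorem 4.** *Given the list in Eqn. 2 and the data, the networks of Theorems 1(a) and 3 can be found with probability $1-o(1)$ by a randomized algorithm using polynomially many arithmetic operations and comparisons.*

The algorithm makes $o(N)$ neurons in each layer into a controller. Almost all the other neurons have two roles. For some patterns they select a column of the next weight matrix. For others they compare one of their own incoming weights with a cutoff supplied by the controller. This double use allows consecutive weight matrices to serve as memory.

A neuron reports only one comparison per pattern, although its synapses may hold many bits each. For discrete $q$ we overcome this with a code in which each level set of a block of weights is decoded on its own. This is the idea of write-once memory codes [17] and of their use for reading multilevel flash memory [18].

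For $q$ with a density, information is stored in the order in which neurons switch on as the cutoff is lowered. Storing information in a permutation is also the idea of [10]. The new difficulty is that the reading neuron must obey $q$ as well, so its weights cannot be equal, integer or zero at will. We construct a code in which these weights telescope, and the total input reveals a stored digit.

| Step | Operation |
|---|---|
| 1 | Draw the first layer at random. It maps each pattern to a short key $u^\mu$. |
| 2 | Hash each key to an address $A(u^\mu)$ and a binary vector $\phi(u^\mu)$. |
| 3 | Find binary words $X_A$ with $\langle\phi(u^\mu),X_{A(u^\mu)}\rangle=\zeta^\mu \pmod 2$. |
| 4 | Mask the words and encode them in the arrangement of the weights. |
| 5 | Use reserved entries of each weight list to wire the controller. |

*Table 2: The learning algorithm. Steps 2 and 3 follow the retrieval data structures of [19, 20].*

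## 4 Biologically-realistic distributions (E/I lognormals)

We now impose Dale's law as in [4]. Each layer, including the input, is split into populations $m=E,I$ of sizes $N_m=g_mN+O(1)$, with fixed $g_E,g_I>0$. The weights a neuron receives from population $m$ must be a rearrangement of the $N_m$ quantiles of $q_m$. Here $q_E$ is supported on $[0,\infty)$ and $q_I$ on $(-\infty,0]$. We require the middle condition of Eqn. 3 for each population separately.

**Theorem 5.** *Suppose each $q_m$ has finite second moment and consists of finitely many atoms and an almost everywhere continuous density of mass $p_m>0$. Then Theorems 1, 3 and 4 hold with*

$$
H_N=(g_Ep_E+g_Ip_I)\log_2N .
$$

For lognormal populations $p_E=p_I=1$. The leading-order capacity is then independent of the widths $\sigma_E,\sigma_I$ and of E/I balance, and the sign constraint costs nothing. If some synapses are absent, capacity is multiplied by the connection probability.

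Zhong et al. found that measured values of $\sigma_E,\sigma_I$ nearly maximize their single-neuron formula. Theorem 5 shows that this optimum has no leading-order counterpart in the zero-margin capacity of deep circuits.

## 5 Generalization performance

Let the teacher be an unknown $q$-network. The student knows $q$ and the architecture, and observes the teacher's labels on $P$ independent standard Gaussian inputs. Let $\varepsilon_g^*(P)$ be the smallest expected error on a fresh input that a student can guarantee against every teacher. We place no computational limit on the student.

**Theorem 6.** *Under the assumptions of Theorem 1:*

*(a) If $P\le(1-\varepsilon)(L-L_0)N^2H_N$, then $\varepsilon_g^*(P)\ge\frac12-o(1)$.*

*(b) If $P\ge\alpha LN^2H_N$ for a fixed $\alpha>1$, then $\varepsilon_g^*(P)\le1-2^{-1/\alpha}+o(1)$.*

For $L\to\infty$, guaranteed prediction better than chance therefore begins at $H_N$ examples per synapse. Knowing that the teacher's weights are discrete or sparse lowers this threshold. Knowing the shape of a density does not change it at leading order.

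## 6 Summary and Discussion

For admissible weight distributions, deep and recurrent threshold networks attain the counting bound. Their capacity per synapse is the Shannon entropy for discrete weights, and $p\log_2N$ when a fraction $p$ of the weights is continuously distributed.

Our networks are explicitly constructed, and some of their hidden neurons have vanishing normalized margin. We make no claim that gradient descent finds such solutions, or that they survive synaptic noise. We have not optimized $L_0$, and we do not determine the constant at fixed depth. An interesting open question is whether the Wasserstein distance returns when every hidden neuron must have a fixed positive margin.

## A Appendix

### Preliminaries

Fix $\varepsilon<1/10$. We prove the lower bounds with $1-8\varepsilon$ in place of $1-\varepsilon$, which suffices. Constants may depend on $q,\varepsilon,\gamma$ unless called absolute. A probability is *negligible* if it decays faster than every power of $N$.

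Choose an integer $D$ with $D/(D+30)\ge1-\varepsilon$. Let $K$ be the largest power of two with $K^{D+30}\le N$, so that $N=\Theta(K^{D+30})$. Set

$$
r=\lfloor NK^{-11}\rfloor,\qquad U=(1+o(1))NK^{-12}.
$$

When $p=0$, denote the atoms by $b_1>\dots>b_R$ and their masses by $p_1,\dots,p_R$, and take $U/2$ to be an integer multiple of $b_1-b_2$. When $p>0$, fix a bounded interval $I$, with center $c_0$, on which $f$ is bounded below by a positive constant.

Any interval or single point $J$ contains $Nq(J)+O(1)$ entries of the list $a$. Also $\|a\|^2\le2N$, because $|Q^{-1}|\ge|a_i|$ on half of the $i$-th quantile cell. Call every $\lceil1/\varepsilon\rceil$-th entry of the sorted list *reserve*, and the others *stock*. Then $J$ contains at least

$$
\tfrac\varepsilon2Nq(J)-O(1)\ \text{ reserve entries},\qquad(1-\varepsilon)Nq(J)-O(1)\ \text{ stock entries}. \tag{5}
$$

Each neuron has its own copy of the list. We assign distinct entries to some of its synapses and place the remaining entries arbitrarily. Its weight vector therefore always lies in $\Omega_N$.

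We use one concentration bound. Suppose $X$ is a sum of indicators that are $k$-wise independent for every fixed $k$ once $N$ is large. If $\lambda\ge\max(K,\mathbb EX)$, then outside a negligible event

$$
X\le\mathbb EX+\lambda^{2/3}/3. \tag{6}
$$

Indeed, for even $k$ the $k$-th central moment equals that of an independent sum, which is $O_k(\lambda^{k/2})$. Markov's inequality bounds the failure probability by $O_k(K^{-k/6})$. All our unions of such events have polynomial size.

### A.1 Capacity supplemental materials

#### A.1.1 The counting bound

We have $\log_2|\Omega_N|\le(1+o(1))NH_N$. For $p=0$ this is Stirling's formula. For $p>0$, with $R$ atoms, it follows from $|\Omega_N|\le(R+1)^NN^{pN+O(1)}$.

Fix the activities of one layer on all $P$ patterns. A neuron in the next layer then has at most $|\Omega_N|(P+1)$ possible response vectors. Hence the number of realizable labelings is at most

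$$
\big(|\Omega_N|(P+1)\big)^{LN+1}. \tag{7}
$$

For polynomial $P$ its binary logarithm is at most $(1+o(1))LN^2H_N$. Applying this to the first $\lceil(1+\varepsilon)LN^2H_N\rceil$ patterns proves Theorem 1(b).

For recurrent classifiers, we allow a different threshold at each time step. This gives the bound $3^N|\Omega_N|^{N+N/\log N}(P+1)^{(T+1)N}$, and hence the upper bound in Theorem 3.

For arbitrary real weights, Cover's bound [2] allows at most $2(eP/N)^N$ response vectors per neuron. When $P=N^{2+o(1)}$, its binary logarithm is $(1+o(1))N\log_2N$. This gives the upper bounds in Corollary 2.

The lower bounds in Corollary 2 follow from Theorem 1(a), applied to the law of $\sqrt{1-t^2}\,w+tZ$. Here $w$ has the given distribution, $Z$ is an independent standard Gaussian, and $t>0$ is small. This law is admissible with $p=1$ and is arbitrarily close to the given one in $W_2$. Its quantile histograms converge to it in $W_2$.

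#### A.1.2 Logic with prescribed weights

We use the double-line representation of [21]. A *wire* carrying a bit $e$ consists of $r$ neurons in state $e$ and $r$ neurons in state $1-e$. Each layer will have at most $K^{10}$ wires, occupying at most $2N/K$ neurons.

Suppose a downstream neuron places weights $x_1,\dots,x_r$ and $x_1',\dots,x_r'$ on the two halves of a wire. It receives a constant plus $e\sum_k(x_k-x_k')$. We absorb the constant into its threshold and call $\sum_k(x_k-x_k')$ the *effective weight*.

**Lemma 7.** *Suppose a neuron has used $o(N)$ reserve entries, and prescribe a target in $[-U,U]$ for each incoming wire. If $p>0$, unused reserve entries realize each target with error $O(1/N)$. If $p=0$, they realize the targets exactly, provided each is a difference of two atoms or an integer multiple of $b_1-b_2$.*

*Proof.* Only $o(N)$ entries are used in total. If $p=0$, use $O(U)=o(r)$ pairs to make up the target and fill the rest of the wire with pairs $(b_1,b_1)$.

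If $p>0$, cut $I$ into equal slots of length $\delta=\Theta(1/N)$, each containing a reserve entry. For every $|t|\le|I|/2$ there are $\Omega(N)$ disjoint pairs of entries whose difference is within $3\delta$ of $t$. One such pair is therefore always unused. Choose the $r$ pairs in succession, each time taking $t$ to be the remaining discrepancy truncated to $[-|I|/2,|I|/2]$. After $O(U)=o(r)$ steps the discrepancy is at most $3\delta$, and it remains so. ∎

The total wiring error at any neuron is thus at most some $\eta=O(K^{10}/N)$, with $\eta=0$ if $p=0$.

In every layer after the first, at most $2K^{D+2}$ neurons outside the wires will be active. By Cauchy–Schwarz, their input to any neuron has absolute value at most

$$
\sqrt{2N\cdot2K^{D+2}}\le2NK^{-14}=o(U). \tag{8}
$$

A *gate* is a function $\mathbf 1[\sum_kt_ke_k\ge t_0]$ with $t_k\in\{-1,0,1\}$ and $t_0\in\mathbb Z+\frac12$. Its negation is also a gate. By Lemma 7 and Eqn. 8, effective weights $Ut_k$ and threshold $Ut_0$ compute it correctly. We can therefore run any layered circuit of gates on the wires.

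Call a circuit *small* if it has $O(K^9)$ gates and its depth is bounded by an absolute constant. An AND or OR of literals is one gate. The parity of $k$ bits takes $k+1$ gates in two layers: test whether their sum is at least $1,\dots,k$, and threshold the alternating sum of the results. Integer division with remainder has majority circuits of constant depth and size polynomial in the bit length [22]. On $O(\log N)$-bit numbers it therefore has small circuits.

#### A.1.3 Keys and hash functions

The first layer performs random hyperplane hashing, in the spirit of [23]. Draw $m=\lceil\log^5N\rceil$ independent neurons. Each has a uniformly permuted list as its weights and a threshold uniform on $[-\sqrt N\log^2N,\sqrt N\log^2N]$. Their outputs form the *key* $u(\xi)\in\{0,1\}^m$.

**Lemma 8.** *Polynomially many separated patterns have distinct keys outside a negligible event.*

*Proof.* Let $v=\xi^\mu-\xi^\nu$, and let $\tilde v$ be $v$ with its mean removed. Eqn. 3 gives $\|\tilde v\|\ge\sqrt N/(2\log N)$.

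For some $c>0$, the list contains $\lfloor cN\rfloor$ disjoint pairs of entries differing by at least $c$. Let $(i_k,j_k)$ be their random positions in the weight vector $w$, and put $V=\sum_k(v_{i_k}-v_{j_k})^2$. Then $V\le2\|\tilde v\|^2$ and $\mathbb EV\ge c\|\tilde v\|^2$. Hence $V\ge c\|\tilde v\|^2/2$ with probability at least $c/4$.

Condition on everything except the order within each pair. Then $w\cdot v$ is a constant plus a Rademacher sum of variance at least $c^2V/4$. The Paley–Zygmund inequality and symmetry give $|w\cdot v|\ge c'\sqrt N/\log N$ with probability bounded below.

Eqn. 3 also gives $\mathbb E(w\cdot\xi^\mu)^2=O(N\log^2N)$. Both fields therefore lie in the range of the threshold with probability $1-o(1)$. So one neuron separates the two patterns with probability $\Omega(\log^{-3}N)$, and all $m$ fail with probability $e^{-\Omega(\log^2N)}$. ∎

Layer 1 contains $r$ copies of each of these neurons, which we call an *input group*. Its other neurons are silent.

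Layer 2 converts each key bit into a wire. For this a neuron needs total weight $\pm U+O(1)$ on one input group and $O(1)$ on each of the others. Choose reserve entries one at a time from $[c,C]$ or $[-C,-c]$, according to the sign of the remaining discrepancy. This is possible because $q$ takes both signs. Thresholds $\pm U/2$ then give the two halves of the wire.

**Lemma 9.** *One can sample a small circuit $\{0,1\}^m\to\mathbb F_2^K$ whose values at any $K$ distinct inputs are independent and uniform, conditionally on an event whose complement is negligible.*

*Proof.* We use isolation by affine hashing [24]. Draw $K^3$ independent features $\psi_t(u)=\mathbf 1[G_tu=y_t]$, each given by $\log_2(2K)$ uniformly random affine equations over $\mathbb F_2$.

Given at most $K$ distinct inputs, a feature equals $1$ at a specified one and $0$ at the others with probability at least $1/(4K)$. Such a feature exists for every choice of inputs, except with probability $K2^{mK}e^{-K^2/4}$. On that event any $K$ feature vectors $\psi(u)$ are linearly independent. Multiply them by a uniformly random $K\times K^3$ matrix. The circuit has $O(K^4)$ gates. ∎

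#### A.1.4 Probing a column

The codes below have a block length $n\le2K^{D+1}$. In each layer after the second, we index $(1-o(1))N$ *memory neurons* by tuples

$$
(\text{sector},\ \text{band},\ \text{zone},\ \text{position}).
$$

There are $K^4$ sectors, $K$ zones, $n$ positions and $B=\lfloor(N-2N/K)/(K^5n)\rfloor$ bands. All remaining neurons outside the wires are silent.

The memory neurons of layers $\ell$ and $\ell-1$ index rows and columns of the matrix $w^\ell$. A *probe* specifies a layer $\ell$, a column $j$, a sector, a band and a cutoff $\tau$. Its effect is as follows:

- In layer $\ell-1$, the only active memory neuron is $j$.
- In layer $\ell$, the active memory neurons are the rows $i$ in that sector and band with $w_{ij}^\ell>\tau$.
- All other memory neurons are off.

Each input causes exactly one probe. At most $Kn$ memory neurons are then active in any layer, as assumed in Eqn. 8.

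To implement probes, write the index of a memory neuron as a bit string $i_1\dots i_\nu$ by concatenating its four coordinates. Introduce command wires $e_{k,0},e_{k,1}$ for $k\le\nu$, and one more wire $e_*$. Using Lemma 7, we make neuron $i$ test the sign of

$$
\sum_{j\text{ memory}}w_{ij}z_j-\tau+U\Big(\sum_{k=1}^\nu e_{k,i_k}-\nu\Big)+\frac U2e_*, \tag{9}
$$

up to error $\eta$. The bounded number $\tau$ is supplied by further command wires, described with each code.

When all commands are zero, every memory neuron is off. To activate $j$ alone, set $e_*=1$ and switch on only the wires $e_{k,j_k}$. At the next layer, set $e_*=0$, specify the sector and band bits, and switch on both wires for each zone and position bit. Eqn. 9 then equals $w_{ij}-\tau$ on the selected rows and is at most $-U+o(U)$ elsewhere. The probe is correct provided the selected weights differ from $\tau$ by more than $\eta$.

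We read the result with *detectors*, which are wires in layer $\ell+1$. Each has an enabling command $e$. We add $U(e-1)$ to the input of its first half and $U(1-e)$ to that of its second half. All other terms will be $o(U)$, so a disabled detector is a valid wire carrying $0$. A detector is enabled only for a probe of its own sector.

Certain columns will be *storage columns*. A *block* consists of the $n$ synapses from one storage column to the rows with a given sector, band and zone. It stores a string of $\beta$ bits. A *word* consists of the $K$ bits at the same place in $K$ blocks that differ only in zone. Its address is

$$
A=(\text{layer},\ \text{column},\ \text{sector},\ \text{band},\ \text{place}).
$$

Given arbitrary words $X_A$, we store $X_A+Y(A)$, where the mask $Y$ is drawn independently from Lemma 9. Any $O(\log N)$ stored bits are then independent and uniform.

The next two subsections prove the following statement.

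**Proposition 10.** *The blocks of one weight matrix hold at least $(1-7\varepsilon)N^2H_N$ bits. For any words, outside a negligible event, all blocks can be written using distinct stock entries in each row. A small circuit recovers any stored word from its address and the outputs of $O(K^6)$ detectors after one probe.*

#### A.1.5 Discrete distributions

Let $p=0$. Take a large constant $n$ and integers $n_s=p_sn+O(1)$ summing to $n$. For $s<R$ put

$$
C_s=\binom{n-n_1-\dots-n_{s-1}}{n_s},\qquad k_s=\Big\lfloor\log_2\frac{C_s}{2n}\Big\rfloor .
$$

**The code.** We need a map $\Delta_s$ from subsets of $\{1,\dots,n\}$ to $\{0,1\}^{k_s}$ with the following property. Every set of size $n_1+\dots+n_{s-1}$ can be enlarged by $n_s$ elements so that $\Delta_s$ takes any prescribed value. A random map fails for a given set and value with probability at most $(1-2^{-k_s})^{C_s}\le e^{-2n}$. There are at most $4^n$ such pairs, so a suitable map exists.

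To write a block, enlarge the empty set successively so that $\Delta_1,\dots,\Delta_{R-1}$ give the desired bits. Positions added at step $s$ receive weight $b_s$, and those left at the end receive $b_R$. Finally, rotate the positions cyclically by the column index. For large $n$, Stirling's formula gives $\beta=\sum_sk_s\ge(1-\varepsilon)nH(q)$.

**The histogram.** Use $N_c=(1-3\varepsilon)N+O(1)$ consecutive storage columns, with $n$ dividing $N_c$. The masked contents of each block are uniform, and all rotations occur equally often. A row therefore requests $b_s$ an expected $N_cn_s/n$ times, which is at most $(1-2\varepsilon)p_sN$ for large $n$. By Eqns. 5 and 6, its stock suffices. The number of stored bits is $(1-o(1))NN_c\beta/n$, as required.

**Reading.** Let $\delta$ be half the smallest gap between atoms, and use the cutoff $\tau=b_s-\delta$. To supply it in Eqn. 9, put $b_1-\delta$ in the threshold and use an indicator wire for $s$ with effective weight $b_1-b_s$. In each probed block, the active rows form the rotated $s$-th set.

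Use one detector for each sector, zone, position and $s$, enabled only at that $s$. It places reserve weight $b_1$ on the rows of its sector with that zone and position, and $b_2$ on the other rows of the sector. This uses $o(N)$ entries. Its input from memory is

$$
b_2K(n_1+\dots+n_s)+(b_1-b_2)z,
$$

where $z$ is the activity to be read. A threshold recovers $z$. Exchanging $b_1$ and $b_2$ gives $1-z$, the other half of the wire.

Undoing the rotation and applying $\Delta_s$ is a function of boundedly many bits, so it has a circuit of depth two and bounded size. An AND–OR selection by sector and place gives the word. This proves Proposition 10 for $p=0$.

#### A.1.6 Distributions with a density

Let $p>0$. There are disjoint closed intervals $I_0<I_1<\dots<I_J$ and a number $\rho>0$ such that

$$
f\ge\rho/|I_j|\ \text{ on }I_j,\qquad J\rho\ge(1-\varepsilon)p .
$$

To obtain them, approximate $f$ from below by a step function and cut its steps into pieces of equal small mass. For each $j=1,\dots,J$, designate $N_c=\lfloor(1-4\varepsilon)\rho N\rfloor$ storage columns as having *type* $j$.

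**The code.** Put $S=K^{D+1}$. A block stores digit vectors $F(1),\dots,F(S)\in\{0,\dots,K-1\}^D$, so $\beta=SD\log_2K$. Set $F(0)=0$.

Let $\pi$ be the distribution of the difference of two independent uniform digit vectors. It satisfies $\pi(h)\le K^{-D}$. Give each position a fixed *tag* $h\in\{1-K,\dots,K-1\}^D$, using tag $h$ exactly

$$
n_h=\lceil S\pi(h)+K^{2/3}\rceil\le3K
$$

times. The block length is $n=\sum_hn_h=(1+o(1))S$.

For a column of type $j$, write $I_j=[t-\lambda,t]$ and define cutoffs

$$
\tau_0=t,\qquad\tau_s=t-\varepsilon\lambda-(1-\varepsilon)\lambda s/S\quad(1\le s\le S).
$$

Independently in each block, put the positions of each tag in random order. At step $s$, take the next position with tag $F(s)-F(s-1)$ and give it a stock entry from the *bin* $(\tau_s+2\eta,\tau_{s-1}-2\eta)$. Positions never taken receive stock entries from $I_0\cup\dots\cup I_{j-1}$.

A probe with cutoff $\tau_s$ then activates exactly $s$ rows in each block, and their tags sum to that block's $F(s)$. For $s\ge1$ the cutoff is affine in $s$. It can therefore be supplied in Eqn. 9 by giving each type an indicator wire and wires for the binary digits of $s$.

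The number of stored bits is

$$
(1-o(1))\frac Nn\,JN_c\,SD\log_2K\ge(1-7\varepsilon)\,pN^2\log_2N .
$$

**The histogram.** We check that none of the three resources runs out.

First consider the positions with tag $h$ in one block. Count the requests at even and at odd steps $s\ge2$ separately. Within each count the pairs $(F(s-1),F(s))$ are disjoint, so Eqn. 6 applies with parameter $K$. The total number of requests is at most $S\pi(h)+\frac23K^{2/3}+1\le n_h$.

Next fix a row with tag $h$, a type and a step $s\ge2$. For the analysis, continue cyclically through the positions if a tag is exhausted. Given all masks, the position chosen at step $s$ is uniform among those with the required tag, independently across blocks. The indicators that our row is chosen are thus $k$-wise independent across columns for each fixed $k$. Each has mean $\pi(h)/n_h\le1/S$.

By Eqn. 6, the row requests at most $(1-4\varepsilon+o(1))\rho N/S$ entries from this bin. Since $N/S=\Theta(K^{29})$ and $\eta=o(1/S)$, Eqn. 5 supplies at least $(1-3\varepsilon)\rho N/S$. For $s=1$ the demand is $O(NK^{-D})$ and the supply is $\Omega(N)$.

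Finally, fill the positions never taken, in increasing order of type. A row has at least $jN_c$ stock entries in $I_0\cup\dots\cup I_{j-1}$. Through stage $j$, these are used only by columns of type at most $j$, of which there are $jN_c$. So this step also succeeds.

**Reading.** For a digit index $d$, with indices taken modulo $D$, define the linear function

$$
v_d(h)=\sum_{k=0}^{D-1}h_{d+k}(3K)^{-k-1}.
$$

On tags it is bounded by $1/3$ and takes values in $(3K)^{-D}\mathbb Z$. It is injective on tags, since their coordinates differ by less than $3K$. On digit vectors it satisfies

$$
3Kv_d(F)\in[F_d,\,F_d+\tfrac13]. \tag{10}
$$

For each sector, zone, digit index $d$ and $k\in\{1,\dots,K-1\}$, we build a detector for $\mathbf 1[F_d(s)\ge k]$. There are $O(K^6)$ of them. Put $\lambda_0=|I|/2$. On a row of its sector with tag $h$, the detector's target weight is

$$
c_0+\lambda_0v_d(h)\ \text{ in its own zone},\qquad c_0+\lambda_0K^{-3}v_d(h)\ \text{ in the other zones}.
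$$

These targets lie well inside $I$, on a lattice of spacing $\Theta(K^{-D-3})$. By injectivity, each value is requested at most $K\cdot B\cdot3K\le3NK^{-D-4}$ times. By Eqn. 5, windows of length $O(K^{-D-4})$ around the targets contain enough reserve entries. These windows are disjoint, so the entries can be chosen distinct. Only $o(N)$ are used.

During a probe at $\tau_s$, the other zones deviate from their constant contribution by $O(K\cdot K^{-3})$ in total. The rounding errors sum to $O(KS\cdot K^{-D-4})$. The detector's input from memory is therefore

$$
Ksc_0+\lambda_0v_d(F(s))+O(K^{-2}). \tag{11}
$$

Wires carrying the binary digits of $s$ cancel the first term, using effective weights of size $O(KS)=o(U)$. By Eqn. 10, the threshold $\lambda_0(k-\frac13)/(3K)$ then gives the required bit. The margin $\lambda_0/(9K)$ exceeds all errors. Replacing $\lambda_0$ by $-\lambda_0$ gives the complementary bit.

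Each binary digit of $F_d(s)$ is a signed sum of these detector outputs, and hence is computed by one gate. An AND–OR selection by sector and place gives the word. This completes the proof of Proposition 10. ∎

#### A.1.7 Assembling the network

Let $M$ be the number of word addresses. Draw independent hash functions $A$ and $\phi$ from Lemma 9. For $A$, read $\lceil2\log_2M\rceil$ output bits as an integer and reduce it modulo $M$. Each address then has probability $(1+o(1))/M$.

Layers 1 and 2 compute the key $u$. A small circuit computes $A(u)$, $\phi(u)$, the mask $Y(A(u))$ and the commands for the probe. Extracting the address fields takes an absolutely bounded number of divisions. These values are copied forward through the network.

In each later layer, the command wires are switched on only when the layer field of $A(u)$ calls for them. This is an AND–OR circuit of depth two. The detector outputs of all layers are accumulated by OR gates into one register. A final small circuit decodes the register, removes the mask and outputs

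$$
\langle\phi(u),X_{A(u)}\rangle\bmod2. \tag{12}
$$

No layer needs more than $K^{10}$ wires. All but an absolute number $L_0$ of the weight matrices lie between the initial and final circuits and serve as memory. By Proposition 10,

$$
KM\ge(1-7\varepsilon)(L-L_0)N^2H_N .
$$

For any choice of words, outside a negligible event, we obtain a $q$-network that computes Eqn. 12 on every input.

Now let $P\le(1-\varepsilon)KM$. By Lemma 8 the keys are distinct. By Eqn. 6, no address receives more than $(1-\varepsilon/2)K$ of them. Given $A$, the vectors $\phi(u^\mu)$ at one address are independent and uniform in $\mathbb F_2^K$. They are linearly dependent with probability at most $2^{-\varepsilon K/2}$.

Outside a negligible event, the equations in Table 2 are therefore solvable for every labeling. Solve them, then draw the mask and write the blocks. This proves Theorem 1(a).

The construction consists of sampling, Gaussian elimination and greedy assignment of list entries. The discrete code and the intervals $I_j$ depend only on $q$ and $\varepsilon$. All steps take polynomial time, which proves Theorem 4 for deep networks.

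#### A.1.8 Recurrent networks

Use the same construction with one memory matrix, so that the computation has absolutely bounded depth. The recurrent network contains the input groups, one wire for each gate, one set of command wires and detectors, and the memory neurons. The input groups have $mr\le N/\log N$ neurons and fall silent after time $0$. As in Section A.1.3, each neuron places total weight $O(1)$ on every input group that it does not read.

Add a chain of clock wires. The first starts at $1$ and then stays at $0$, and each later one copies its predecessor. All other wires start at $0$, and all memory neurons start off. The clock replaces the tests of the layer field.

Outside its turn a gate may carry an irrelevant bit, but it remains a valid wire. The commands vanish outside their turns. The memory neurons therefore select a column at one step and read it at the next, exactly as in Section A.1.4. Copying the result until time $T$ proves the lower bound of Theorem 3 and the remaining part of Theorem 4.

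#### A.1.9 Excitatory and inhibitory populations

For Theorem 5, the upper bounds follow by multiplying the numbers of arrangements in the two populations. For the lower bounds, form reserve and stock separately in each list. We still have $\|w\|^2=O(N)$. The construction changes in four places.

1. In Lemma 8, permute within each population. The second moment bound holds for each population, and at least one carries centered distance $\Omega(\sqrt N/\log N)$. Apply the pairing argument there.

2. Let $c_E>0>c_I$ be the centers of intervals on which the respective densities are bounded below. Form each input group from $\lfloor r|c_I|\rfloor$ excitatory and $\lfloor rc_E\rfloor$ inhibitory neurons. Weights equal to the centers would sum to $O(1)$. Choosing reserve entries greedily a fixed distance above or below the centers gives total weight $O(1)$ or $\pm U+O(1)$, as required.

3. Put all wires in the excitatory population. Lemma 7 uses only differences of weights, so it still applies.

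4. Put each sector inside one population, and use that population's interval for its detectors. Define column types separately for the two populations, with $N_m$ in place of $N$ in the number of storage columns.

Each matrix then stores at least $(1-7\varepsilon)(g_Ep_E+g_Ip_I)N^2\log_2N$ bits. Sections A.1.7 and A.1.8 apply unchanged. ∎

### A.2 Generalization supplemental materials

**Proof of Theorem 6(a).** Draw the first layer and the hash functions as above, and draw the words $X_A$ independently and uniformly. With probability $1-o(1)$, Eqn. 12 is computed by a $q$-network. Take this network as the teacher, and take any $q$-network if the construction fails.

The $P$ training inputs and the test input are separated with probability $1-o(1)$. By Section A.1.7, their vectors $\phi(u)$ are then linearly independent within each address, outside a negligible event. Conditionally on such inputs and hash functions, the $P+1$ values of Eqn. 12 are independent fair bits. Every student therefore has expected error at least $\frac12-o(1)$ against this random teacher, and hence against some fixed teacher.

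**Proof of Theorem 6(b).** We use a standard sample compression argument. Keep only $P=\lceil\alpha LN^2H_N\rceil$ examples.

A *candidate* specifies, for each neuron, a weight vector in $\Omega_N$ and either an example index or the symbol $\infty$. Proceeding layer by layer, set each threshold to the neuron's input on the specified example, or to $+\infty$. The number of candidates is given by Eqn. 7.

Some candidate fits the data. To see this, take the teacher's weights, and for each neuron choose the example with the smallest input among those that activate it, or $\infty$ if there is none. The student returns any candidate that fits.

A given candidate depends on at most $LN+1$ examples and is independent of the others. The probability that some candidate with error above $e$ fits the data is therefore at most

$$
2^{(1+o(1))LN^2H_N}(1-e)^{P-LN-1}.
$$

This tends to zero for every fixed $e>1-2^{-1/\alpha}$. ∎
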